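\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Optimal convergence rates of stochastic alternating algorithms for bi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{abstract}
The stochastic alternating algorithm of Liu and Vicente minimizes a weighted sum of two functions over a convex set by taking blocks of gradient steps on one function at a time. Under strong convexity they proved the rate $\cO(1/T)$ after $T$ iterations, whatever the total number $N$ of steps. We determine the optimal joint dependence on $N$ and $T$. We center one block inside the other, and we restart each iteration from a reflected point instead of the projected one. For functions with Lipschitz Hessians and noise level $\sigma^2$, this gives the rate $\cO(\sigma^2/N+1/N^2+1/T^4)$ over any closed convex set. For smoothness of order $s\in[1,3]$, the exponent of $T$ is $\max\{s,2s-2\}$. We prove that this exponent is optimal, and that $4$ is optimal even for analytic functions, among all choices of block lengths, stable step sizes, and averaging. Without the reflection, gradient steps and projections cannot beat $1/T^2$ even for two quadratics on a polytope.
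\end{abstract}
}

\section{Introduction}

When two criteria are in conflict, no decision is best for both. One then looks for Pareto optimal points, at which neither criterion can be improved without worsening the other. We consider the problem
\[
\min~(f^a(x),f^b(x))^\top,\qquad x\in\X,
\]
where $\X\subseteq\R^m$ is nonempty, closed, and convex, and the two convex objectives are accessed through unbiased stochastic gradients or subgradients. In some applications each objective comes with its own descent routine, and the two routines can be run in turn but cannot be merged.

For this situation, Liu and Vicente~\cite{LV} analyzed the stochastic alternating algorithm SA2GD. One iteration takes $n_a$ steps on $f^a$, then $n_b$ steps on $f^b$, and then projects onto $\X$. With $n=n_a+n_b$, the target is the Pareto optimal point $x_*$ that minimizes
\[
S(x)\;=\;\frac{n_a}{n}f^a(x)+\frac{n_b}{n}f^b(x)
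\]
over $\X$. Their main result~\cite[Theorem~3.1]{LV}, for $c$-strongly convex objectives with $L$-Lipschitz gradients, is
\begin{equation}\label{eq:LV}
\min_{t=1,\ldots,T}\E[S(x_t)]-S(x_*)\;\le\;\frac{4(\hat G^2+L\Theta\hat G)}{c(T+1)},
\end{equation}
where $\Theta$ is the diameter of $\X$ and $\hat G^2$ bounds the second moment of the stochastic gradients.

Such a method has two costs. It computes $N=nT$ stochastic gradients, and it passes the iterate from one routine to the other about $2T$ times. The bound~\eqref{eq:LV} improves neither when the blocks get longer nor when the noise vanishes. We ask what accuracy alternation can reach for given $N$ and $T$.

\subsection{A short overview of alternating and incremental methods}

Tran and Vicente~\cite{TV} extended SA2GD to several objectives, blocks of variables, and non-convex functions. Their fastest rate, under the Polyak--\L ojasiewicz condition, is again $\cO(1/T)$.

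Sharper rates come from the study of \textit{incremental} methods, of which noiseless SA2GD is a special case. Under strong convexity, the squared distance to the solution is $\cO(1/T)$ for non-smooth functions~\cite{NB} and $\cO(1/T^2)$ for smooth ones~\cite{GOP}. Up to logarithms, the second rate persists with one proximal step per pass~\cite{MKR}, and it holds for the function value at the last iterate~\cite{LZ}. The closest stochastic result is that of Li and Lyu~\cite{LL} on sequential federated learning. For unconstrained problems and randomly ordered blocks, the leading terms of their bound are, up to logarithms,
\begin{equation}\label{eq:LL}
\frac{\sigma^2}{cN}+\frac{L\zeta^2}{c^2T^2},
\end{equation}
where $\sigma^2$ measures the noise and $\zeta$ the size of the individual gradients at $x_*$. They give matching lower bounds for their method with a constant step size. The lower bounds in~\cite{CLY,SS} also assume a constant step size, and those in~\cite{Eichner} concern problems that are not strongly convex.

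A second line of work uses \textit{symmetric} orders, an idea that goes back to Strang splitting~\cite{Strang}. For quadratics, Rajput, Lee, and Papailiopoulos~\cite{RLP} showed that reversing every other pass gives $\tilde\cO(N^{-2}+T^{-3})$ for a fixed order, and higher powers of $1/T$ for random orders. Beyond quadratics, fourth-order bounds have been obtained by combining reversal with anchored extragradient steps~\cite{CYK} or with momentum~\cite{SW}; see also~\cite{NPK}. These results are for unconstrained finite sums.

\subsection{Contribution of this paper}

Let $s\in[1,3]$ be the order of smoothness of the objectives. The value $s=1$ is the non-smooth case, $s=2$ means Lipschitz gradients, $s=3$ means Lipschitz Hessians, and the other values are the H\"older classes in between. We show that the optimal rate of alternation under strong convexity is
\begin{equation}\label{eq:rate}
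\frac{\sigma^2}{N}+\frac1{N^2}+\frac1{T^{\nu(s)}},\qquad \nu(s)=\max\{s,\,2s-2\}.
\end{equation}

The main upper bound is Theorem~\ref{th:main}(b), which covers $s>2$. It uses plain stochastic gradient steps in a symmetric order, and one projection per iteration followed by a reflection. It has no logarithmic factors, and it requires neither a regular boundary nor strict complementarity. For $s=3$, an accuracy $\varepsilon$ is reached with $\cO(1/\varepsilon)$ stochastic gradients in $\cO(\varepsilon^{-1/4})$ iterations. The bound~\eqref{eq:LV} needs $\cO(\varepsilon^{-1})$ iterations and~\eqref{eq:LL} needs $\tilde\cO(\varepsilon^{-1/2})$. For $s\le2$, the original SA2GD attains~\eqref{eq:rate} with suitable step sizes (Theorems~\ref{th:main}(a) and~\ref{th:nonsmooth}). These two bounds are closer to known results; the first extends~\eqref{eq:LL} to constraints and removes the logarithms.

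Theorem~\ref{th:lower} shows that $\nu(s)$ is optimal for every $s$, and that further smoothness does not raise the exponent above $4$. It allows any number of steps. The block lengths, the individual step sizes (up to a stability bound), and the averaging weights may be chosen with full knowledge of the problem. Theorem~\ref{th:projection} shows that the reflection is needed: with the same freedom, a method made only of gradient steps and projections cannot beat $1/T^2$ on a fixed quadratic problem.

The lower bounds concern alternating methods. They do not apply to methods that store and recombine gradients of both objectives, such as mini-batch gradient descent on $S$.

\section{Symmetric and reflected alternating algorithms}

A \textit{pattern} is a sequence $(i_0,\ldots,i_{n-1})$ in which $a$ occurs $n_a$ times and $b$ occurs $n_b$ times. It is \textit{symmetric} if $i_k=i_{n-1-k}$ for all $k$. Algorithm~\ref{alg} follows a given pattern at each iteration. It uses the orthogonal projection $P_\X$ and a parameter $\rho\in\{0,1\}$ that turns the reflection on or off.

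\begin{algorithm}[ht]
\caption{Stochastic alternating algorithm with optional reflection}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0=y_{0,0}\in\X$, a pattern, $\rho\in\{0,1\}$, and non-increasing step sizes $\alpha_t>0$.
\For{$t=0,1,\ldots$}
\For{$k=0,\ldots,n-1$}
\State $y_{k+1,t}=y_{k,t}-\alpha_t\,g^{i_k}(y_{k,t},\xi_t^k)$, where $g^i$ is a stochastic (sub)gradient of $f^i$.
\EndFor
\State $x_{t+1}=P_\X(y_{n,t})$.
\State $y_{0,t+1}=x_{t+1}+\theta_t(x_{t+1}-y_{n,t})$, where $\theta_t=\rho\,\alpha_{t+1}/\alpha_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

SA2GD is the case $\rho=0$ with all steps on $f^a$ first. We propose $\rho=1$ with the pattern
\begin{equation}\label{eq:pattern}
(\underbrace{a,\ldots,a}_{n_a/2},\ \underbrace{b,\ldots,b}_{n_b},\ \underbrace{a,\ldots,a}_{n_a/2}).
\end{equation}
If $n_a$ is odd, one doubles $n_a$ and $n_b$, which leaves $S$ unchanged. In $T$ iterations both methods use $T$ projections and at most $2T$ changes of objective, and all the iterates $x_t$ are feasible.

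The reason for the reflection is the following. When a constraint is active, $\nabla S(x_*)$ need not vanish, and an iteration started at $x_*$ drifts by about $-n\alpha_t\nabla S(x_*)$. The gradients are then evaluated off center, even if the pattern is symmetric. The reflection starts the iteration half a drift upstream, so that the intermediate points are nearly symmetric about $x_*$. Related devices are the reflections of Peaceman--Rachford splitting~\cite{LM} and the symmetric projection used for differential equations on manifolds~\cite{Hairer}.

\section{Convergence analysis}

We treat the smooth case first, then the non-smooth case, and then the lower bounds. The letter $C$ denotes positive absolute constants, which we have not optimized.

\subsection{The smooth and strongly convex case}

The intermediate points $y_{k,t}$ may be infeasible, as they may be in SA2GD. We therefore state the assumptions on $\R^m$, whereas~\cite{LV} states them on $\X$. Neither $\X$ nor the gradients need to be bounded.

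\begin{assumption}\label{a:convex}
\textbf{(Strong convexity)} The functions $f^a,f^b:\R^m\to\R$ are convex, and $S$ is strongly convex with constant $c>0$.
\end{assumption}

\begin{assumption}\label{a:smooth}
\textbf{(Lipschitz continuous gradients)} Both $\nabla f^a$ and $\nabla f^b$ are Lipschitz continuous with constant $L$.
\end{assumption}

\begin{assumption}\label{a:noise}
\textbf{(Stochastic gradients)} There are $\sigma_0,B\ge0$ such that, conditionally on the past, each stochastic gradient $g^i(y,\xi)$ has mean $\nabla f^i(y)$ and satisfies
\[
\E_\xi\|g^i(y,\xi)-\nabla f^i(y)\|^2\;\le\;\sigma_0^2+B\|\nabla f^i(y)\|^2 .
\]
\end{assumption}

The last assumption is used only for the rates beyond $1/T^2$.

\begin{assumption}\label{a:hess}
\textbf{(H\"older continuous Hessians)} There are $s\in(2,3]$ and $H\ge0$ such that $\|\nabla^2f^i(x)-\nabla^2f^i(y)\|\le H\|x-y\|^{s-2}$ for all $x,y$ and $i\in\{a,b\}$.
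\end{assumption}

Write $g_*^i=\nabla f^i(x_*)$ and $g_*=(n_ag_*^a+n_bg_*^b)/n$. By optimality,
\begin{equation}\label{eq:opt}
g_*^\top(x-x_*)\;\ge\;0,\qquad\forall x\in\X .
\end{equation}
Let $\zeta\ge\max\{\|g_*^a\|,\|g_*^b\|\}$ and set
\[
\sigma^2=\sigma_0^2+B\zeta^2,\qquad \kappa=\Big(1+\frac Bn\Big)\frac Lc,\qquad D=\|x_0-x_*\|+\frac\zeta L .
\]
We use the following step sizes and weights, which depend neither on $T$ nor on $\zeta$, $H$, or $s$:
\begin{equation}\label{eq:steps}
\tau_t=t+2^{14}\kappa,\qquad \alpha_t=\frac{80}{cn\tau_t},\qquad \omega_t=\prod_{j=1}^4(\tau_t+j),\qquad \Lambda_T=\sum_{t=0}^{T-1}\omega_t .
\end{equation}
The error is measured by
\[
\cG_T\;=\;\frac1{\Lambda_T}\sum_{t=0}^{T-1}\omega_t\big(\E[S(x_{t+1})]-S(x_*)\big)+c\,\E\|x_T-x_*\|^2 .
\]
This quantity bounds the left-hand side of~\eqref{eq:LV}. By Jensen's inequality, it also bounds the expected gap at the feasible point $\Lambda_T^{-1}\sum_{t<T}\omega_tx_{t+1}$.

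\begin{theorem}\label{th:main}
\textbf{(Rates in the smooth and strongly convex case)}
Let Assumptions~\ref{a:convex}--\ref{a:noise} hold, and run Algorithm~\ref{alg} with the step sizes~\eqref{eq:steps}. Let $T\ge1$ and $N=nT$.
\begin{enumerate}
\item[(a)] For every pattern and both values of $\rho$, and in particular for SA2GD,
\[
\cG_T\;\le\;C\left(\frac{\sigma^2}{cN}+\frac{L\zeta^2}{c^2T^2}+\frac{c\kappa^5D^2}{T^5}\right).
\]
\item[(b)] If Assumption~\ref{a:hess} also holds, the pattern is symmetric, and $\rho=1$, then
\[
\cG_T\;\le\;C\left(\frac{\sigma^2}{cN}+\frac{L\zeta^2}{c^2N^2}+\frac{H^2}{c}\Big(\frac{\zeta}{cT}\Big)^{2s-2}+\frac{L^3\zeta^2}{c^4T^4}+\frac{c\kappa^5D^2}{T^5}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
There are four parts. The first handles the projection and the reflection, the second handles the $n$ gradient steps, the third bounds the bias caused by alternation, and the fourth sums over the iterations.

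Let $h_t=n\alpha_t$ and $r_t=h_t\zeta$, and define
\[
\phi^i(e)=f^i(x_*+e)-f^i(x_*)-(g_*^i)^\top e,\qquad \phi=\frac{n_a}n\phi^a+\frac{n_b}n\phi^b .
\]
These functions are convex and non-negative, and they vanish at $0$. Moreover,
\begin{equation}\label{eq:phi}
\phi(e)\ge\frac c2\|e\|^2,\qquad S(x_*+e)-S(x_*)=\phi(e)+g_*^\top e .
\end{equation}
With $\delta=0$, Assumption~\ref{a:smooth} and~\eqref{eq:steps} give, for all $x,y$,
\begin{equation}\label{eq:upper}
\phi^i(y)\le\phi^i(x)+\nabla\phi^i(x)^\top(y-x)+\frac L2\|y-x\|^2+\delta,
\qquad\Big(1+\frac Bn\Big)h_tL\le\frac1{64}.
\end{equation}
We carry a general $\delta\ge0$ through the proof for later use in Section~\ref{sec:nonsmooth}. Setting $y=x-\nabla\phi^i(x)/L$ in~\eqref{eq:upper} and using $\phi^i\ge0$ gives the first inequality below. The second follows from the first, \eqref{eq:upper}, and Young's inequality:
\begin{equation}\label{eq:self}
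\|\nabla\phi^i(x)\|^2\le2L(\phi^i(x)+\delta),\qquad \phi^i(y)\le2\phi^i(x)+L\|y-x\|^2+2\delta .
\end{equation}

\medskip
\noindent\textbf{Part I: The reference path and the projection step.}
Following Mishchenko, Khaled, and Richt\'arik~\cite{MKR}, we compare the intermediate points with a path driven by the gradients at $x_*$. When $\rho=1$, we shift this path by half of its total drift. For $0\le k\le n$, let
\[
d_{k,t}=\frac\rho2h_tg_*-\alpha_t\sum_{j<k}g_*^{i_j},\qquad e_{k,t}=y_{k,t}-x_*-d_{k,t}.
\]
Since $h_tg_*=\alpha_t\sum_{j<n}g_*^{i_j}$, we have $\|d_{k,t}\|\le r_t$ and $d_{n,t}=-(1-\rho/2)h_tg_*$. Split $e_{n,t}=p_t+q_t$, where
\[
p_t=x_{t+1}-x_*,\qquad q_t=y_{n,t}-x_{t+1}+(1-\rho/2)h_tg_* .
\]
For both values of $\rho$ we have $\theta_t(1-\rho/2)h_t=\rho h_{t+1}/2$. The definition of $y_{0,t+1}$ therefore gives
\begin{equation}\label{eq:reflect}
e_{0,t+1}=p_t-\theta_tq_t,\qquad\text{and hence}\qquad p_t=\frac{\theta_te_{n,t}+e_{0,t+1}}{1+\theta_t}.
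\end{equation}
The projection satisfies $(y_{n,t}-x_{t+1})^\top p_t\ge0$. Together with~\eqref{eq:opt}, this yields $2q_t^\top p_t\ge h_tg_*^\top p_t\ge0$. As $0\le\theta_t\le1$, it follows that
\begin{equation}\label{eq:proj}
\|e_{0,t+1}\|^2\le\|p_t\|^2+\|q_t\|^2\le\|e_{n,t}\|^2-h_tg_*^\top p_t,\qquad \|p_t\|\le\|e_{n,t}\| .
\end{equation}

\medskip
\noindent\textbf{Part II: Bound on the error along one iteration.}
In Parts II and III we fix $t$ and drop it from the notation. Let $G_k=\nabla\phi^{i_k}(e_k+d_k)=\nabla f^{i_k}(y_k)-g_*^{i_k}$, and let $\eta_k=g^{i_k}(y_k,\xi^k)-\nabla f^{i_k}(y_k)$ be the noise. Then
\[
e_{k+1}=e_k-\alpha(G_k+\eta_k).
\]
Gradients grow at most linearly, so all second moments are finite. With sums over $0\le k<n$, put $\ell=hL$ and
\[
\Phi=\E\phi(e_n),\quad \Gamma=\frac1n\sum_k\E\|G_k\|^2,\quad W=\alpha^2\sum_k\E\|\eta_k\|^2,\quad V=\max_k\E\|e_n-e_k\|^2,
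\]
\[
\Delta(e)=\frac1n\sum_k\big[\phi^{i_k}(e+d_k)-\phi^{i_k}(d_k)\big].
\]
Convexity and~\eqref{eq:upper}, both applied at the point $e_k+d_k$, give
\[
\phi^{i_k}(e_n+d_k)-\phi^{i_k}(d_k)\;\le\;G_k^\top e_n+\frac L2\|e_n-e_k\|^2+\delta .
\]
With $\Xi=\alpha\sum_k\eta_k$, we have the identity
\[
\|e_n\|^2=\|e_0\|^2-2\alpha\sum_kG_k^\top e_n-2\Xi^\top e_0-2\Xi^\top(e_n-e_0)-\|e_n-e_0\|^2 .
\]
The last two terms add up to at most $\|\Xi\|^2$. The $\eta_k$ are martingale differences, so $\E[\Xi^\top e_0]=0$ and $\E\|\Xi\|^2=W$. Hence
\begin{equation}\label{eq:cycle}
\E\|e_n\|^2\;\le\;\E\|e_0\|^2-2h\,\E\Delta(e_n)+\ell V+W+2h\delta .
\end{equation}

We now bound $\ell V+W$. Assumption~\ref{a:noise}, the recursion for $e_k$, and~\eqref{eq:self} give, respectively,
\[
W\le\frac{2h^2}n(\sigma^2+B\Gamma),\qquad V\le2h^2\Gamma+2W,\qquad \Gamma\le4L\Phi+4L^2V+4L^2r^2+6L\delta .
\]
For the third bound we used $\phi^{i_k}(e_k+d_k)\le2\phi^{i_k}(e_n)+2L\|e_n-e_k\|^2+2Lr^2+2\delta$. Since $\ell(1+B/n)\le1/64$, the first two bounds imply $4L^2V\le\Gamma/256+16\ell^2\sigma^2/n$. Thus
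\[
\Gamma\;\le\;5L\Phi+5L^2r^2+7L\delta+17\ell^2\sigma^2/n .
\]
The first two bounds also imply $\ell V+W\le3h^2(\ell+B/n)\Gamma+3h^2\sigma^2/n$. Substituting the bound on $\Gamma$, and using $\ell(\ell+B/n)\le1/64$ and $Br^2\le h^2\sigma^2$, we obtain
\begin{equation}\label{eq:VW}
\ell V+W\;\le\;h\Big(\frac\Phi4+\delta+15\ell^2Lr^2+\frac{4h\sigma^2}n\Big).
\end{equation}

\medskip
\noindent\textbf{Part III: Using strong convexity and symmetry.}
We claim that, for all $e$,
\begin{equation}\label{eq:bias}
\Delta(e)\ge\frac14\phi(e)-\beta,\qquad
\beta=\begin{cases}Lr^2+2\delta&\text{in case (a),}\\[1ex] \dfrac{Lr^2}{4n^2}+\dfrac{H^2r^{2s-2}}{8c}&\text{in case (b), where }\delta=0.\end{cases}
\end{equation}
For any vector $d$, \eqref{eq:upper} gives $\phi^i(d)\le\frac L2\|d\|^2+\delta$. Together with~\eqref{eq:self}, this shows that
\begin{equation}\label{eq:shift}
\phi^i(e+d)-\phi^i(d)\;\ge\;\tfrac12\phi^i(e)-L\|d\|^2-2\delta .
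\end{equation}
Taking $i=i_k$ and $d=d_k$ and averaging over $k$ proves the claim in case (a).

In case (b), write $d_k=\hat d_k+\bar d_k$, where
\[
\hat d_k=\frac\alpha2g_*^{i_k},\qquad \bar d_k=\frac\alpha2\Big(\sum_{j>k}g_*^{i_j}-\sum_{j<k}g_*^{i_j}\Big).
\]
Then $\|\hat d_k\|\le r/(2n)$ and $\|\bar d_k\|\le r/2$. Replacing $k$ by $n-1-k$ preserves $i_k$ and $\hat d_k$, and it changes the sign of $\bar d_k$. Therefore
\begin{equation}\label{eq:split}
\Delta(e)=\frac1n\sum_k\big[\phi^{i_k}(e+\hat d_k)-\phi^{i_k}(\hat d_k)\big]+K(e)-K(0),
\end{equation}
where
\[
K(e)=\frac1{2n}\sum_k\big[\phi^{i_k}(e+\hat d_k+\bar d_k)+\phi^{i_k}(e+\hat d_k-\bar d_k)-2\phi^{i_k}(e+\hat d_k)\big].
\]
By~\eqref{eq:shift}, the average in~\eqref{eq:split} is at least $\frac12\phi(e)-Lr^2/(4n^2)$. By Assumption~\ref{a:hess}, the vector
\[
\nabla\phi^i(x+d)+\nabla\phi^i(x-d)-2\nabla\phi^i(x)=\int_0^1\big[\nabla^2\phi^i(x+zd)-\nabla^2\phi^i(x+zd-d)\big]d\;\mathrm{d}z
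\]
has norm at most $H\|d\|^{s-1}$. Hence $\|\nabla K\|\le\frac14Hr^{s-1}$ everywhere, and
\[
K(e)-K(0)\;\ge\;-\frac14Hr^{s-1}\|e\|\;\ge\;-\frac c8\|e\|^2-\frac{H^2r^{2s-2}}{8c}.
\]
Since $\frac c8\|e\|^2\le\frac14\phi(e)$, the claim follows in case (b).

\medskip
\noindent\textbf{Part IV: Bound on the optimality gap.}
Restore the index $t$ and let
\begin{equation}\label{eq:R}
R_t=2\beta_t+3\delta+15\ell_t^2Lr_t^2+4h_t\sigma^2/n .
\end{equation}
Combining~\eqref{eq:cycle}--\eqref{eq:bias} gives the first inequality below. The second follows from~\eqref{eq:VW} and from $\E\phi(e_0)\le2\Phi+LV+2\delta$, which is a consequence of~\eqref{eq:self}:
\begin{equation}\label{eq:rec}
\E\|e_{n,t}\|^2+\frac{h_t}4\Phi_t\le\E\|e_{0,t}\|^2+h_tR_t,\qquad \E\phi(e_{0,t})\le3\Phi_t+R_t .
\end{equation}
Let $A_t=\omega_t/h_t=c\tau_t\omega_t/80$, so that $A_{t+1}=(1+5/\tau_t)A_t$. By~\eqref{eq:phi}, $\frac{h_t}8\Phi_t\ge\frac5{\tau_t}\E\|e_{n,t}\|^2$. Multiplying the first inequality in~\eqref{eq:rec} by $A_t$ thus yields
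\[
A_{t+1}\E\|e_{n,t}\|^2+\frac{\omega_t}8\Phi_t\;\le\;A_t\E\|e_{0,t}\|^2+\omega_tR_t .
\]
Set $\pi_t=\E[g_*^\top p_t]\ge0$. By~\eqref{eq:proj}, $A_{t+1}\E\|e_{n,t}\|^2\ge A_{t+1}\E\|e_{0,t+1}\|^2+\omega_t\pi_t$. We telescope once up to $t=T$ and once up to $t=T-1$. (The iteration $t=T$ is used only in the analysis and does not affect $x_1,\ldots,x_T$.) This gives
\begin{equation}\label{eq:tele}
\sum_{t=0}^T\omega_t\Big(\pi_t+\frac{\Phi_t}8\Big)\le Q,\qquad A_T\E\|x_T-x_*\|^2\le Q,\qquad Q:=A_0\|e_{0,0}\|^2+\sum_{t=0}^T\omega_tR_t .
\end{equation}
By~\eqref{eq:reflect}, $p_t$ is a convex combination of $e_{n,t}$ and $e_{0,t+1}$. From~\eqref{eq:phi} and~\eqref{eq:rec} we then get
\[
\E[S(x_{t+1})]-S(x_*)=\pi_t+\E\phi(p_t)\;\le\;\pi_t+\Phi_t+3\Phi_{t+1}+R_{t+1}.
\]
The weights $\omega_t$ increase, so by~\eqref{eq:tele} the weighted sum of these gaps over $t<T$ is at most $33Q$. Also $A_T\ge c\Lambda_T/80$. Hence $\cG_T\le113\,Q/\Lambda_T$.

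For $t<T$ we have $\tau_t/\tau_{T-1}\ge(t+1)/T$, so $\Lambda_T\ge T\tau_{T-1}^4/5$. Moreover, $\omega_t\le2\tau_t^4$, $T\le\tau_{T-1}\le\tau_T\le2\tau_{T-1}$, and $\|e_{0,0}\|\le D$. Consequently,
\begin{equation}\label{eq:sums}
\frac{A_0\|e_{0,0}\|^2}{\Lambda_T}\le\frac{Cc\kappa^5D^2}{T^5},\qquad \frac1{\Lambda_T}\sum_{t=0}^T\omega_th_t^j\le\frac C{(cT)^j}\quad\text{for all real }j\in[0,4].
\end{equation}
In case (a), $R_t\le4\sigma^2h_t/n+3L\zeta^2h_t^2$. In case (b),
\[
R_t=\frac{4\sigma^2h_t}n+\frac{L\zeta^2h_t^2}{2n^2}+\frac{H^2(\zeta h_t)^{2s-2}}{4c}+15L^3\zeta^2h_t^4 .
\]
Applying~\eqref{eq:sums} to each term proves the theorem.
\end{proof}

The feasible set enters the proof only through~\eqref{eq:opt} and the projection inequality, which explains why its geometry plays no role. For fixed weights and $s=3$, part (b) gives $\cG_T\le\varepsilon$ with $T=\cO(\varepsilon^{-1/4})$ and $N=\cO(\sigma^2/\varepsilon+\varepsilon^{-1/2})$.

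\subsection{The non-smooth and strongly convex case}\label{sec:nonsmooth}

We now replace Assumption~\ref{a:smooth} by a weaker condition.

\begin{assumption}\label{a:holder}
\textbf{(Smoothness of order less than two)} There are $s\in[1,2)$, $L\ge c$, and $H>0$ such that, for $i\in\{a,b\}$, all $x,y$, and all $g\in\partial f^i(x)$,
\[
f^i(y)\;\le\;f^i(x)+g^\top(y-x)+\frac L2\|y-x\|^2+H\|y-x\|^s .
\]
\end{assumption}

For $s=1$, this covers the sum of a smooth convex function and a Lipschitz convex function. In Assumption~\ref{a:noise}, $\nabla f^i(y)$ now denotes the conditional mean of $g^i(y,\xi)$, which must belong to $\partial f^i(y)$. The sum rule for subdifferentials lets us choose $g_*^i\in\partial f^i(x_*)$ satisfying~\eqref{eq:opt}. The algorithm does not use $\zeta$, so we may take $\zeta$ large enough that
\begin{equation}\label{eq:zeta}
\zeta^{2-s}\;\ge\;256\,(1+B/n)HL^{1-s}.
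\end{equation}

\begin{theorem}\label{th:nonsmooth}
\textbf{(Rates in the non-smooth and strongly convex case)}
Let Assumptions~\ref{a:convex}, \ref{a:noise}, and~\ref{a:holder} hold, together with~\eqref{eq:zeta}. For every pattern and both values of $\rho$, Algorithm~\ref{alg} with the step sizes~\eqref{eq:steps} satisfies
\[
\cG_T\;\le\;C\left(\frac{\sigma^2}{cN}+H\Big(\frac\zeta{cT}\Big)^s+\frac{L\zeta^2}{c^2T^2}+\frac{c\kappa^5D^2}{T^5}\right).
\]
\end{theorem}

\begin{proof}
As in~\cite{DGN}, we treat the objectives as smooth up to an additive error. For $z\ge0$ we have $z^s\le r_t^{s-2}z^2+r_t^s$. At iteration $t$, the first inequality of~\eqref{eq:upper} therefore holds for all subgradients, with $(L,\delta)$ replaced by
\[
L_t=L+2Hr_t^{s-2},\qquad\delta_t=Hr_t^s .
\]
By~\eqref{eq:steps}, $(1+B/n)h_tL\le1/128$. By~\eqref{eq:zeta} and $h_t\le1/L$, we also have $2(1+B/n)h_tHr_t^{s-2}\le1/128$. So the second inequality of~\eqref{eq:upper} holds with $L_t$. The proof of Theorem~\ref{th:main}(a) then gives~\eqref{eq:rec}, with $(L_t,\delta_t)$ in~\eqref{eq:R}, and
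\[
R_t\;\le\;4\sigma^2h_t/n+3L_tr_t^2+7\delta_t\;=\;4\sigma^2h_t/n+3L\zeta^2h_t^2+13H\zeta^sh_t^s .
\]
The rest of Part IV is unchanged, and~\eqref{eq:sums} gives the result.
\end{proof}

\subsection{Lower bounds}

From now on $S=(f^a+f^b)/2$. An \textit{alternating trajectory} with budget $T$ and step bound $\bar\alpha$ is a finite sequence of points with the following two properties.
\begin{itemize}
\item Each point is obtained from the previous point $y$ either as $P_\X(y)$ or as $y-\alpha\nabla f^i(y)$, with $i\in\{a,b\}$ and $\alpha\in[0,\bar\alpha]$.
\item Along the gradient steps, the index $i$ changes at most $2T$ times.
\end{itemize}
An \textit{output} is any feasible convex combination of the points of the trajectory. Our bounds hold for every trajectory, so they also cover adaptive and randomized rules.

With exact gradients, $T$ iterations of SA2GD form such a trajectory. So do $T$ iterations of the reflected method with pattern~\eqref{eq:pattern}, as long as the points stay in $\X$. The bound $\bar\alpha=1/(2c)$ used below admits the step sizes~\eqref{eq:steps}, those of~\cite[Theorem~3.1]{LV} when $n\ge4$, and all steps up to $1/L$ when $L\ge2c$.

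\begin{theorem}\label{th:lower}
\textbf{(Optimality of the exponents)}
Let $c,\zeta>0$, $T\ge1$, $\varrho=\zeta/(cT)$, and $\X=\R^2$. In each of the cases (a)--(c) there are $c$-strongly convex functions $f^a,f^b$ with $\|\nabla f^i(x_*)\|=\zeta$, and a starting point at distance $\zeta/c$ from $x_*$, for which the stated assumptions hold and every output $\hat x$ with budget $T$ and step bound $1/(2c)$ satisfies the stated inequality.
\begin{enumerate}
\item[(a)] Given $L\ge2c$: Assumption~\ref{a:smooth} holds and $S(\hat x)-S(x_*)\ge C^{-1}\min\{L\varrho^2,\zeta\varrho\}$.
\item[(b)] Given $s\in(2,3]$ and $0<H\varrho^{s-2}\le c$: Assumptions~\ref{a:smooth} and~\ref{a:hess} hold with $L=2c$, and $S(\hat x)-S(x_*)\ge C^{-1}H^2\varrho^{2s-2}/c$.
\item[(c)] Given $s\in[1,2)$ and $c\varrho\le H\varrho^{s-1}\le\zeta$: Assumption~\ref{a:holder} holds with $L=c$, and $S(\hat x)-S(x_*)\ge C^{-1}H\varrho^s$.
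\end{enumerate}
Furthermore, there is a fixed pair of real-analytic functions, with Hessians between $I/2$ and $3I/2$ and bounded derivatives of each higher order, and a fixed starting point, such that $S(\hat x)-S(x_*)\ge C^{-1}T^{-4}$ for every $T$ and every output with budget $T$ and step bound $1/2$.
\end{theorem}

\begin{proof}
Replacing $f^i(x)$ by $(c/\zeta^2)f^i(\zeta x/c)$ reduces (a)--(c) to $c=\zeta=1$, $\varrho=1/T$, and $\bar\alpha=1/2$. Under this scaling $L$ becomes $L/c$ and $H$ becomes $H\zeta^{s-2}/c^{s-1}$.

\medskip
\noindent\textbf{Part I: A common construction.}
Let $r=1/(24T)$, and let $\epsilon,\gamma\in(0,1]$ satisfy $\epsilon^2\gamma\le r$. Take a function $\psi$ on $\R$ with $0\le\psi'\le1$, $\psi'(0)=0$, and $\psi'\ge\gamma$ on $[r,\infty)$. For $x=(v,w)$, define
\[
U(x)=\psi(v-\epsilon w)+\psi(-v-\epsilon w),\qquad S=\tfrac12\|x\|^2+U,\qquad f^a=S-v,\qquad f^b=S+v .
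\]
Then $\nabla S(0)=0$ and $\|\nabla f^i(0)\|=1$. In all cases below $S$ is strongly convex, so $x_*=0$. We start at $(0,1)$. Put $q_\pm=\psi'(\pm v-\epsilon w)$, and let $u=1$ for $f^a$ and $u=-1$ for $f^b$. A gradient step is
\[
v^+=(1-\alpha)v+\alpha(u+q_--q_+),\qquad w^+=(1-\alpha)w+\alpha\epsilon(q_++q_-).
\]
If $|v|\ge2r$ and $\epsilon w\le r$, then $q_++q_-\ge\gamma$. Proposition~\ref{prop:drift} in the Appendix therefore applies. It shows that every point of the trajectory, and hence every output, satisfies
\begin{equation}\label{eq:w}
w\;\ge\;\epsilon\gamma/24 .
\end{equation}

\medskip
\noindent\textbf{Part II: Choice of the parameters.}
Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. Then $0\le\chi'\le3/2$, and $\chi'$ is $6$-Lipschitz. In cases (a)--(c) we take $\psi'(z)=\gamma\chi(z/r)$. Since $\nabla U=(q_+-q_-,-\epsilon(q_++q_-))$, we have
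\begin{equation}\label{eq:U}
0\preceq\nabla^2U\preceq\frac{3\gamma}rI,\qquad \|\nabla U(x)-\nabla U(y)\|\le2\gamma .
\end{equation}
The objectives are thus $1$-strongly convex, and~\eqref{eq:w} gives a gap of at least $\epsilon^2\gamma^2/1152$.

For (a), take $\gamma=\min\{Lr/6,1\}\ge r/3$ and $\epsilon^2=r/(3\gamma)$. By~\eqref{eq:U}, the gradients are Lipschitz with constant $1+L/2\le L$. The gap is at least $r\gamma/3456$, as required.

For (b), take $\epsilon=1$ and $\gamma=Hr^{s-1}/17\le r/17$. By~\eqref{eq:U}, the gradients are $2$-Lipschitz. The function $\chi'$ is H\"older continuous with exponent $s-2$ and constant $6$. The vectors $(1,-1)$ and $(-1,-1)$ are orthogonal and have length $\sqrt2$. Hence
\[
\|\nabla^2U(x)-\nabla^2U(y)\|\le\frac{12\gamma}r\Big(\frac{\sqrt2\,\|x-y\|}r\Big)^{s-2}\le H\|x-y\|^{s-2}.
\]
The gap is at least $\gamma^2/1152$, as required.

For (c), take $\gamma=Hr^{s-1}/3$, which lies in $[r/3,1]$ by hypothesis, and $\epsilon^2=r/(3\gamma)$. By~\eqref{eq:U},
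\[
\|\nabla U(x)-\nabla U(y)\|\le3\gamma\min\{\|x-y\|/r,1\}\le H\|x-y\|^{s-1},
\]
which implies Assumption~\ref{a:holder} with $L=1$. The gap is at least $r\gamma/3456$, as required.

For the last statement, take $\psi(z)=(z-\arctan z)/4$ and $\epsilon=1$, which do not depend on $T$. Here $\psi'(z)=z^2/(4+4z^2)$, so Part I applies with $\gamma=r^2/8$. Since $|\psi''|\le1/4$, we have $\|\nabla^2U\|\le1/2$. By~\eqref{eq:w}, the gap is at least $\frac14(r^2/192)^2$.
\end{proof}

The normalized trajectories stay in $[-2,2]^2$, so the same bounds hold with this compact box as the feasible set. The bounds in (a)--(c) match the terms $L\varrho^2$ (for $T\ge L/c$), $H^2\varrho^{2s-2}/c$, and $H\varrho^s$ of Theorems~\ref{th:main} and~\ref{th:nonsmooth} up to absolute constants. We do not claim that the coefficients of the terms $L^3\zeta^2/(c^4T^4)$ and $c\kappa^5D^2/T^5$ are sharp.

The limit $\nu=4$ is a counterpart of the fact that splitting methods with positive coefficients have order at most two~\cite{Sheng,Suzuki}. That barrier has been linked to one-signed drifts in control theory~\cite{BLM}, and the coordinate $w$ carries such a drift. The classical statement concerns the local error of a fixed scheme, while Theorem~\ref{th:lower} bounds the distance from $x_*$ of every reachable point.

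It remains to consider the two terms of~\eqref{eq:rate} that involve $N$. The necessity of the first is classical~\cite{NY}, and bounds like the second are known for constant step sizes~\cite{CLY,RLP}. We include short proofs for our setting.

\begin{proposition}\label{prop:N}
\textbf{(The terms in $N$)} Consider $N$ unconstrained steps, in any order.
\begin{enumerate}
\item[(a)] Let $f^a(x)=f^b(x)=x^2/2$, with independent additive noise of mean zero and variance $\sigma^2$, and start at $\sigma$. For deterministic step sizes, every fixed convex combination of the points has an expected gap of at least $\sigma^2/(2N+2)$.
\item[(b)] Let $f^a,f^b=\frac12v^2+2w^2\mp v(1-w)$, with exact gradients, and start at $(0,1)$. For step sizes in $[0,1/9]$, every point has a gap of at least $(64(N+1))^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A step is $y^+=(1-\alpha)y-\alpha\eta$. Any convex combination of the points thus has the form $\mu_0\sigma-\sum_{k=1}^N\mu_k\eta_k$ with $\sum_{k=0}^N\mu_k=1$. Its second moment is $\sigma^2\sum_k\mu_k^2\ge\sigma^2/(N+1)$.

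(b) Both functions are strongly convex, $S=\frac12v^2+2w^2$, and $x_*=0$. With $u=\pm1$, the negative gradient is $(\dot v,\dot w)=(-v+u(1-w),\,-4w-uv)$. A step changes $Y=w+(v^2-w^2)/2$ into
\[
Y^+=(1-4\alpha)Y+\alpha(v^2+2w^2)+\tfrac12\alpha^2(\dot v^2-\dot w^2).
\]
We have $\dot v^2\ge\frac12-2v^2-2w^2$ and $\dot w^2\le2v^2+32w^2$. For $\alpha\le1/9$ this gives $Y^+\ge(1-4\alpha)Y+\alpha^2/4$. Thus $Y\ge y$ implies $Y^+\ge y-16y^2$. Starting from $Y=1/2$, induction gives $Y\ge1/(32(k+1))$ after $k$ steps. The claim follows because $Y\le\sqrt S+S\le2\sqrt S$ whenever $S\le1$.
\end{proof}

\section{An example to illustrate the role of the reflection}

Without constraints the reflection is inactive, and the symmetric pattern alone gives the exponent $4$. One might hope to keep this exponent under constraints by projecting more often or at better moments. The following example rules this out. For $x=(v,w,z)\in\R^3$, let
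\begin{equation}\label{eq:example}
\begin{gathered}
S(x)=\tfrac12(v^2+w^2+z^2)-\tfrac12wz-z,\qquad f^a=S-v,\qquad f^b=S+v,\\
\X=\{x:\ |v|\le w\le1,\ -1\le z\le0\},\qquad x_0=(0,1,0).
\end{gathered}
\end{equation}
The two objectives have the same Hessian, with eigenvalues $1/2$, $1$, and $3/2$. On $\X$ we have $S(x)\ge w^2/2\ge0=S(0)$, so $x_*=0$.

\begin{theorem}\label{th:projection}
\textbf{(Projection versus reflection)}
On problem~\eqref{eq:example}, every output $\hat x$ of an alternating trajectory with budget $T$ and step bound $1/2$ satisfies
\[
S(\hat x)-S(x_*)\;\ge\;\tfrac12(1152\,T)^{-2}.
\]
In contrast, Algorithm~\ref{alg} with exact gradients, $\rho=1$, pattern~\eqref{eq:pattern}, even $n_a=n_b\ge T$, and step sizes~\eqref{eq:steps} satisfies $\cG_T\le CT^{-4}$.
\end{theorem}

\begin{proof}
The second statement is Theorem~\ref{th:main}(b) with $H=\sigma=0$ and $N\ge T^2$. For the first, a gradient step is, with $u=\pm1$,
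\[
v^+=(1-\alpha)v+\alpha u,\qquad w^+=(1-\alpha)w+\alpha z/2,\qquad z^+=(1-\alpha)z+\alpha(1+w/2).
\]
It preserves the following inequalities, which hold at $x_0$:
\[
|v|\le1,\qquad0\le w\le1,\qquad0\le z\le2,\qquad|v|\le w+z .
\]
Projecting such a point sets $z=0$. It leaves $(v,w)$ unchanged if $|v|\le w$, and otherwise it replaces both $|v|$ and $w$ by $(|v|+w)/2$. So a projection also preserves these inequalities, and it satisfies $w^+-w=|v^+-v|$.

Let $r=1/(24T)$. If $|v|\ge2r$ and $w\le r$, then $z\ge|v|-w\ge r$. Proposition~\ref{prop:drift} thus applies with $\epsilon=1$, $p=0$, $q=z/2$, and $\gamma=r/2$. Every output has $w\ge r/48=1/(1152\,T)$, and its gap is at least $w^2/2$.
\end{proof}

In this example frequent projections push $w$ upward directly. Rare projections let $z$ grow, which pushes $w$ upward through the gradient. Both effects have the same sign, so no timing of the projections can make them cancel.

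\section{Conclusions}

Under strong convexity, the $\cO(1/T)$ bound for stochastic alternating descent separates into terms that depend on the number of steps and a term that depends on the number of alternations. The optimal exponent of the last term is $\max\{s,2s-2\}$ for $s\in[1,3]$, and it remains $4$ for smoother functions. The original algorithm attains it for $s\le2$. For $s>2$ it is attained with a symmetric pattern and a reflection, and it is out of reach of gradient steps and projections alone.

The proofs of the upper bounds never use that there are only two objectives. They apply to patterns over any finite set of objectives.

Some questions remain. At the last iterate we bound the distance to $x_*$, while our function-value bounds concern the best or the averaged iterate, as in~\cite{LV}. We do not know whether the last function value has the same rate when constraints are active. Our lower bounds in $T$ also leave open whether occasional steps longer than $1/(2c)$ can help.

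\appendix
\section{Proposition on the drift caused by alternation}

With few changes of objective, the coordinate $v$ cannot stay close to zero, and while it is away from zero the coordinate $w$ is pushed upward. The next result makes this precise for discrete steps of varying length.

\begin{proposition}\label{prop:drift}
Let $T\ge1$ and $r=1/(24T)$, and let $\epsilon,\gamma\in(0,1]$ satisfy $\epsilon^2\gamma\le r$. Consider a finite sequence in $\R^2$ that starts at $(0,1)$ and whose transitions $(v,w)\mapsto(v^+,w^+)$ are of two types.
\begin{enumerate}
\item[(G)] $v^+=(1-\alpha)v+\alpha(u+p)$ and $w^+=(1-\alpha)w+\alpha\epsilon q$. Here $\alpha\in[0,1/2]$, $u\in\{-1,1\}$, and $p,q$ with $|p|\le q$ may vary between transitions, and $q\ge\gamma$ whenever $|v|\ge2r$ and $\epsilon w\le r$.
\item[(P)] $w^+-w\ge|v^+-v|$.
\end{enumerate}
If $u$ changes at most $2T$ times along the transitions of type (G), then $w\ge\epsilon\gamma/24$ at every point of the sequence.
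\end{proposition}

\begin{proof}
Let $\mu=\epsilon\gamma/6$, so that $\mu\le\epsilon/2$ and $\mu\le r/(2\epsilon)$. Define
\[
\Psi_u(v,w)=w+\mu\,|v+2ru| .
\]
A transition (P) decreases neither $\Psi_1$ nor $\Psi_{-1}$, because $\mu\le1$. We claim that a transition (G) with sign $u$ satisfies
\begin{equation}\label{eq:potential}
\Psi_u(v^+,w^+)\;\ge\;\min\{\Psi_u(v,w),\mu\}.
\end{equation}
If $\epsilon w>r$, then $w^+\ge w/2\ge\mu$ and the claim holds. Suppose that $\epsilon w\le r$, and choose $\varsigma\in\{-1,1\}$ with $\varsigma(v+2ru)=|v+2ru|$. Then
\[
\Psi_u(v^+,w^+)\ge w^++\mu\varsigma(v^++2ru)=(1-\alpha)\Psi_u(v,w)+\alpha J,
\]
where
\[
J=\epsilon q+\mu\varsigma p+\mu\varsigma u(1+2r)\;\ge\;\frac{\epsilon q}2+\mu\varsigma u(1+2r).
\]
If $\varsigma=u$, then $J\ge\mu$. If $\varsigma=-u$, then $uv\le-2r$, so $q\ge\gamma$ and $J\ge3\mu-2\mu=\mu$. This proves~\eqref{eq:potential}.

The quantity $\min\{\Psi_u,\mu\}$ starts at $\mu$ and does not decrease while $u$ is fixed. At each change of $u$ it loses at most $|\Psi_1-\Psi_{-1}|\le4r\mu$. Hence $\Psi_u(v,w)\ge\mu(1-8rT)$ at the start of every transition (G) with sign $u$.

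We now show by induction that $w\ge\mu/4=\epsilon\gamma/24$. This holds initially and is preserved by (P). For (G) there are three cases.
\begin{itemize}
\item If $|v|<2r$, then $w\ge\mu(1-8rT-4r)\ge\mu/2$, and so $w^+\ge w/2\ge\mu/4$.
\item If $\epsilon w>r$, then $w^+\ge\mu$, as above.
\item Otherwise $q\ge\gamma$, and $w^+\ge\min\{w,\epsilon\gamma\}\ge\mu/4$.
\end{itemize}
This completes the induction.
\end{proof}

\end{document}
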